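# Deriving Upstream Causal Order from Downstream Marginals: Guarantees & Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention moves only its target and the target's descendants. Methods that compare one-dimensional marginals across environments therefore order variables by the interventions they respond to. On dense random graphs with $d$ variables, any rule that uses only this response pattern reverses $\Omega(d)$ edges. We ask whether the shape of a marginal shift also reveals the order *upstream* of the target, where nothing moves. For linear models with generic weights and noise cumulants, it does. Together with the observational marginals, finitely many cumulants of a shifted marginal determine all total effects among the common causes of the target and the shifted variable. One well-placed intervention thus orders a complete DAG, although no two variables are ever measured together. We turn this into an ordering rule, UPSORT. On Erdős–Rényi DAGs with fixed edge and intervention probabilities, its expected number of reversed edges is bounded independently of $d$. Cumulants of polylogarithmic order suffice, and with high probability they also determine the parents and weights of all but $O(\log d)$ variables.

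## 1 Introduction

Large perturbation screens are often summarized one variable at a time, by comparing each variable's distribution under an intervention with its unperturbed distribution. Chevalley et al. (2025a) showed how to derive a causal order from such comparisons. Under their $\epsilon$-interventional faithfulness assumption, a marginal moves by more than $\epsilon$ exactly when the variable descends from the target. If each variable is targeted with probability $p_{int}$, their Theorem 4 states the bound

$$\frac{(1-p_{int})^2}{p_{int}}\,d$$

on the expected number of reversed edges of an Erdős–Rényi DAG. The error comes from untargeted variables that respond to the same interventions.

That analysis keeps one bit from each marginal, and it counts an intervention downstream of two variables as useless for ordering them. This paper asks whether it is. *Can an intervention reveal the order of variables that it does not move?*

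A hard intervention on $k$ disconnects $X_k$ from its causes. Suppose a cause reaches a descendant $\ell$ of $k$ both through $k$ and around it. The intervention removes one route and keeps the other, which leaves a trace of that cause's noise in the marginal of $X_\ell$. The same noise appears in the observational marginals upstream. We show that matching these traces determines the upstream structure. For generic linear models, we prove the following.

1. The shift of $\ell$ under an intervention on $k$ involves, besides $k$ and $\ell$, only the variables that have disjoint paths to both. It determines all total effects among those variables (Theorem 1). This holds against every competing linear model, however dense or degenerate.
2. A complete DAG is ordered exactly by one suitable intervention. An adaptive design finds it after at most $\ln d+2$ interventions in expectation (Corollary 1).
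3. On Erdős–Rényi DAGs, the factor $d$ above can be replaced by a quantity independent of $d$ (Theorem 3). No rule based on response patterns achieves this (Proposition 1).

These are identifiability results, accompanied by a consistent estimator. They require stronger assumptions on the mechanisms than interventional faithfulness does, and we claim neither computational nor sample efficiency.

## 2 Related work

**Causal ordering from marginal changes.** Ordering variables by the changes they respond to goes back to Tian and Pearl (2001). Chevalley et al. (2025a) introduced the Intersort score and the random-target analysis on which we build. Later work makes the score differentiable (Chevalley et al., 2024) and studies the concentration of its error, with a bound of order $d$ on the mean (Chevalley et al., 2025b). Mazaheri et al. (2026) weaken the faithfulness assumption and recover the transitive closure by intervening on every variable. These guarantees all rest on which marginals change. To our knowledge, ordering untargeted ancestors through the shifted marginals of descendants has not been studied.

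**Non-Gaussian and unpaired data.** The *joint* observational law identifies a linear non-Gaussian model (Shimizu et al., 2006), and joint cumulants can also handle hidden confounders (Schkoda et al., 2024). Sturma et al. (2023) match noise distributions across unpaired domains, using a multivariate law within each domain. Schur et al. (2026) identify effects from unpaired means, which requires as many instruments as covariates, or sparsity. We observe only univariate laws, assume no sparsity, and may have a single intervention.

**Techniques.** Turning identities between laws of linear forms into identities between power sums is classical (Kagan et al., 1973). The Wronskian step in our Lemma 4 adapts an argument of Reznick (2003) on linear dependence among powers of polynomials.

## 3 Marginal tables: Definitions

**Causal graph and order.** Let $\mathcal G=(V,E)$ be a DAG on $d\ge2$ variables. We write $\mathbf{AN}_j$ and $\mathbf{DE}_j$ for the ancestors and descendants of $j$, both excluding $j$. For an ordering $\pi$, the top order divergence $D_{top}(\mathcal G,\pi)$ is the number of edges $(i,j)$ with $\pi(i)>\pi(j)$ (Rolland et al., 2022).

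**Linear SCMs and interventions.** We assume $X_j=\sum_iB_{ij}X_i+N_j$, with independent noises and weights supported on $E$. The total effects are $T=(\mathrm{Id}-B)^{-1}$. Thus $T_{aj}$ is the sum of the weight products over paths from $a$ to $j$, and $X_j=\sum_aT_{aj}N_a$. For each target $k\in\mathcal I$, the intervention $do(X_k:=\tilde N_k)$ uses a variable $\tilde N_k$ independent of the noises. It produces

$$X^k_j=X_j+T_{kj}(\tilde N_k-X_k).$$

**Marginal table.** All variables have $R$ finite moments. Let $\kappa_{a,r}$, $m_{j,r}$ and $m^k_{j,r}$ be the $r$-th cumulants of $N_a$, $X_j$ and $X_j^k$. The *table of order $R$* lists $m_{j,r}$ and $m^k_{j,r}$ for $j\in V$, $k\in\mathcal I$ and $1\le r\le R$. Additivity of cumulants gives

$$m_{j,r}=\sum_aT_{aj}^r\,\kappa_{a,r},\qquad m^k_{j,r}=T_{kj}^r\,m^k_{k,r}+\sum_a(T_{aj}-T_{ak}T_{kj})^r\,\kappa_{a,r}.\tag{1}$$

**Fit.** A *fit* of the table is a triple $(\pi',T',\kappa')$ such that:

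- $T'$ is a real matrix with unit diagonal, upper triangular in the ordering $\pi'$;
- $\kappa'$ is a real array;
- the equations (1) hold with $(T',\kappa')$ in place of $(T,\kappa)$.

Every acyclic linear SCM on $V$ that reproduces the marginals gives a fit. In particular, the true model does.

Without interventions, every ordering occurs in a fit, because the edgeless model with $N'_j\sim X_j$ reproduces all the marginals. Every restriction on $\pi'$ proved below is therefore due to the interventions.

## 4 Generic linear models

**Definition 1.** The model is *generic at order $R$* if:

1. $\mathbb E\tilde N_k\ne\mathbb EX_k$ for every $k\in\mathcal I$;
2. the edge weights and the cumulants $\kappa_{a,r}$, for $a\in V$ and $2\le r\le R$, are algebraically independent over $\mathbb Q$.

The second condition holds almost surely when these parameters are drawn from a joint density. Point interventions are allowed. From now on the true model is generic at order $R$. Fits need not be generic.

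**Lemma 1.** *For $k\in\mathcal I$, we have $m^k_{j,1}\neq m_{j,1}$ if and only if $j\in\mathbf{DE}_k\cup\{k\}$. Every fit satisfies $T'_{kj}=T_{kj}$ for all $j$.*

The Wasserstein distance dominates the difference of means. A generic model is therefore $\epsilon$-interventionally faithful for some $\epsilon>0$.

*Remark.* Some restriction on the mechanisms is necessary. In a complete DAG with arbitrary mechanisms, two consecutive untargeted variables can be exchanged without changing even the joint laws (Hauser and Bühlmann, 2012). Some restriction on the noises is necessary too. Take $a\to k\to\ell$, $a\to\ell$ and $\mathcal I=\{k\}$, and add an isolated variable whose noise has the law of a nonzero multiple of $N_a$. That variable can take over the role of $a$ without changing any marginal. This example covers centred Gaussian noise.

## 5 The reach of one intervention

**Definition 2.** Let $\ell\in\mathbf{DE}_k$. A variable $a\notin\{k,\ell\}$ is a *fork* of $(k,\ell)$ if it has directed paths to $k$ and to $\ell$ that share only $a$. The set of forks is $F(k,\ell)$.

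For $a\in V$, split the total effect on $\ell$ into the part through $k$ and the part around $k$:

$$s_a=T_{a\ell},\qquad v_a=T_{ak}T_{k\ell},\qquad u_a=s_a-v_a.$$

For a target $k$, Lemma 1 shows that the following residual can be computed from the table:

$$\Delta_r=(m^k_{\ell,r}-m_{\ell,r})-T_{k\ell}^r\,(m^k_{k,r}-m_{k,r}).$$

**Lemma 2.** *With $F=F(k,\ell)$, we have*

$$\Delta_r=\sum_{a\in F}c_a(r)\,m_{a,r},$$

*where $c(r)$ is the unique solution of the triangular system*

$$\sum_{a\in F}T_{ba}^r\,c_a(r)=u_b^r+v_b^r-s_b^r\qquad(b\in F).$$

Given the observational marginals and $\tilde N_k$, the shifted cumulants of $\ell$ thus depend only on the total effects within $F\cup\{k,\ell\}$. Our main theorem is the converse. Let $n_k=d-|\mathbf{DE}_k|$.

**Theorem 1.** *Let $k\in\mathcal I$, $\ell\in\mathbf{DE}_k$, $F=F(k,\ell)$ and $R\ge(n_k+2)^5$. Then every fit satisfies*

$$T'_{ab}=T_{ab}\qquad\text{for all }a\in F,\ b\in F\cup\{\ell\}.$$

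*Moreover, $T'_{ak}T_{k\ell}\in\{u_a,v_a\}$ for $a\in F$, and both values are nonzero. In particular, every fit respects all ancestral relations within $F\cup\{k,\ell\}$.*

The coefficients $c_a(r)$ are signed sums of $r$-th powers. Each row of a fit must combine them into a sum of at most three powers. The proof shows that only multiples of the true rows can do this.

*Remark.* The two alternatives for $T'_{ak}$ cannot be reduced to one. In a triangle with only $k$ targeted, exchanging $u_a$ and $v_a$ preserves every $\Delta_r$.

*Remark.* The order $R$ must grow at least quadratically in $n_k$. Take a complete DAG whose only target is the second-last variable. Fits with the true ordering correspond to solutions of $R-1$ equations in $\binom d2-1$ entries of $T'$. By genericity, the Jacobian has locally constant rank at the true solution. If $R<\binom d2$, there is therefore a continuum of solutions, whereas the conclusion of Theorem 1 allows finitely many.

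## 6 UPSORT

### 6.1 Step 1: Counting responses

For each variable $j$, let $g(j)$ be the number of interventions that change its mean. By Lemma 1, $g(j)=|\mathcal I\cap(\mathbf{AN}_j\cup\{j\})|$, so $g$ never decreases along an edge. Sort the variables by increasing $g$.

### 6.2 Step 2: Resolving ties with a fit

Find any fit of the table and break the ties of Step 1 by its ordering $\pi'$. This amounts to solving the polynomial system (1) for some ordering. Call the result $\hat\pi$.

All guarantees below hold whichever fit is chosen. Translating or rescaling the variables maps fits to fits with the same ordering, so standardization does not affect these guarantees.

For an edge $(i,j)$, define

$$W_{ij}=\big((\mathbf{AN}_j\cup\{j\})\setminus\mathbf{AN}_i\big)\ \cup\ \big\{k:\ i\in F(k,\ell)\text{ and }j\in F(k,\ell)\cup\{\ell\}\text{ for some }\ell\in\mathbf{DE}_k\big\}.$$

**Theorem 2.** *Let $R\ge(d+1)^5$. If $\mathcal I$ meets $W_{ij}$, then $\hat\pi(i)<\hat\pi(j)$. If each variable is targeted independently with probability $p_{int}$, then*

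$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le\sum_{(i,j)\in E}(1-p_{int})^{|W_{ij}|}.$$

The first set in $W_{ij}$ is the one that appears in Theorem 2 of Chevalley et al. (2025a). The second is new, and it includes targets far downstream of the edge.

**Corollary 1.** *Let $\mathcal G$ be complete and $R\ge(d+1)^5$. If the second-last variable is targeted, then $\hat\pi$ is the causal order. Without prior knowledge of the order, an adaptive design achieves this with at most $\ln d+2$ interventions in expectation.*

Response patterns need at least $\lfloor d/2\rfloor$ interventions to determine this order, since they cannot separate two consecutive untargeted variables.

## 7 Large random graphs

In an Erdős–Rényi DAG, the variables are placed in a uniformly random order, and each forward pair is an edge independently with probability $p_e\in(0,1]$. Targets are drawn independently with probability $p_{int}\in(0,1)$. Given the graph and the targets, the model may be any generic one.

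We first record the cost of using only response patterns.

**Proposition 1.** *Let $\pi$ be computed, possibly at random, from $\mathcal I$ and $(\mathbf{DE}_k)_{k\in\mathcal I}$ alone. Then*

$$\mathbb E[D_{top}(\mathcal G,\pi)]\ge\frac{d-1}{2}\,(1-p_{int})^2\,p_e\prod_{t\ge1}\big(1-(1-p_e)^t\big).$$

The product is positive, so the error is linear in $d$ for fixed probabilities.

A direct application of Theorem 2 would need cumulants of order about $d^5$. However, once all effects of a source are known, its contribution can be subtracted from the table. Theorem 1 can then be applied in a short window that slides along the causal order.

**Theorem 3.** *Let*

$$L=\left\lceil\frac{4\ln d}{p_{int}}+\frac{12\ln(d/p_e)}{p_e}\right\rceil,\qquad R\ge(8L+3)^5.$$

*(a) With probability at least $1-2d^{-3}$, for every fit, the weight matrix $B'=\mathrm{Id}-T'^{-1}$ gives the true parents and incoming weights of all variables except possibly the last $8L+1$.*

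*(b) UPSORT satisfies*

$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le\frac{(1-p_{int})^2}{p_{int}}\left(\frac4{p_{int}}+\frac8{p_e}\ln\frac{23}{p_e}\right)+\frac1d.$$

For fixed $p_e$ and $p_{int}$, the expected error is $O(1)$, and cumulants of order $O(\log^5d)$ suffice. The probabilities may also depend on $d$. With fixed $p_e$ and $M\le d/2$ expected interventions, the error is $O(d^2/M^2)$, while the earlier bound is of order $d^2/M$.

## 8 Estimating the table from i.i.d. samples

Suppose we have $n$ i.i.d. samples from each marginal, with no pairing across variables. Form the table of empirical cumulants. In Step 1, count the mean shifts that exceed $n^{-1/4}$ in absolute value. In Step 2, consider the triples that satisfy each empirical equation (1) up to an error of $n^{-1/4}$, and choose one that minimizes the Euclidean norm of $(T',\kappa')$. If there is none, break ties arbitrarily.

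**Proposition 2.** *Fix a generic model in which the noises and the $\tilde N_k$ have $2R$ finite moments. With probability tending to one as $n\to\infty$, the resulting ordering is the output of UPSORT for some exact fit of the population table.*

## 9 Discussion and conclusion

Variables that respond to the same interventions can still be ordered from marginals. In a generic linear model, a shifted marginal determines the total effects among the forks above it. On dense graphs, almost every ancestor of a target is such a fork, which removes the linear growth of the ordering error. This also bears on experimental design: in a complete DAG, the target that settles the whole order has just one descendant.

The results have several limits. Graphs with few forks gain little, and Theorem 3 gives no improvement in order of magnitude when $p_e=O(1/d)$. We assume that there are no hidden confounders. Cumulants of high order are hard to estimate, Proposition 2 gives no rate in $d$, and we have run no experiments. Whether the same information can be extracted stably and in polynomial time remains open.

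## A Proofs of Theorems

For the analysis, we number the variables so that $1,\dots,d$ is a causal order. For random graphs, this is the order used to generate the graph.

**Proof of Lemma 1.** At $r=1$, the equations (1) give

$$m^k_{j,1}-m_{j,1}=T'_{kj}(m^k_{k,1}-m_{k,1})$$

for every fit, including the true one. The last factor is nonzero, so $T'_{kj}=T_{kj}$. By algebraic independence, a nonempty sum of path products is nonzero. ∎

### A.1 Formal power sums

Let $\Lambda=\mathbb Z[\mathbb R^\times]$ be the ring of finite integer combinations of symbols $[x]$, $x\neq0$, with $[x][x']=[xx']$. Put $[0]=0$. For $y=\sum_x n_x[x]$ and an integer $r\ge1$, write

$$\|y\|=\sum_x|n_x|,\qquad y(r)=\sum_xn_xx^r.$$

The map $y\mapsto y(r)$ is a ring homomorphism.

For a subgroup $\Gamma\le\mathbb R^\times$, the *$\Gamma$-components* of $y$ are its parts supported on the individual cosets of $\Gamma$. If an ideal has generators supported in $\Gamma$, it contains the $\Gamma$-components of each of its elements. This follows by splitting the multipliers of the generators into components.

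Fix $k\in\mathcal I$, $\ell\in\mathbf{DE}_k$ and $F=F(k,\ell)$. Put $\omega_b=[u_b]+[v_b]-[s_b]$. Let $c\in\Lambda^V$ be the unique solution of the unitriangular system

$$\sum_{a\in V}[T_{ba}]\,c_a=\omega_b\qquad(b\in V).\tag{2}$$

For $b<k$, let $K_b$ be the field generated over $\mathbb Q$ by the weights of edges whose tail is greater than $b$. We use two facts.

**(F1)** For $a>b$, the row $T_{a\cdot}$ and the numbers $u_a,v_a,s_a$ lie in $K_b$. By back substitution, $c_a$ is supported in $K_b^\times$.

**(F2)** For $a\ne b$, we have $T_{ba}=\sum_zB_{bz}T_{za}$, summed over the children $z$ of $b$. The same recursion holds for $u_b,v_b,s_b$. These numbers are thus linear forms over $K_b$ in the weights $B_{bz}$, which are algebraically independent over $K_b$. Two nonzero forms lie in the same coset of $K_b^\times$ exactly when their coefficient vectors are proportional.

**Proof of Lemma 2.** By (1) and (2),

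$$\Delta_r=\sum_b\omega_b(r)\,\kappa_{b,r}=\sum_{a\in V}c_a(r)\,m_{a,r}.\tag{3}$$

It remains to show that $c$ vanishes outside $F$. Let $c^\circ$ vanish outside $F$ and solve the equations (2) indexed by $F$. We check the other equations for $c^\circ$ by downward induction on $b$.

If $b\notin\mathbf{AN}_k$, then $T_{ba}=0$ for all $a\in F$. Also $\omega_b=0$, because $u_b=0$ when $b=k$ and $v_b=0$ otherwise. So equation $b$ holds.

Now let $b\in\mathbf{AN}_k\setminus F$. By Menger's theorem, some vertex $x>b$ lies on every path from $b$ to $\{k,\ell\}$. It also lies on every path from $b$ to any $a\in F$. Otherwise, we could extend a path avoiding $x$ by whichever of the two fork paths of $a$ avoids $x$. Hence $T_{ba}=T_{bx}T_{xa}$ for all $a\in F\cup\{k,\ell\}$. Equation $b$ for $c^\circ$ is then $[T_{bx}]$ times equation $x$, which holds. Thus $c=c^\circ$. ∎

### A.2 Short combinations

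**Lemma 3.** *Let $t\in\mathbb R^F$ be nonzero, and let $e$ be the least index with $t_e\ne0$. If $\big\|\sum_{a\in F}[t_a]c_a\big\|\le3$, then $t_a=t_eT_{ea}$ for all $a\in F$.*

*Proof.* **Step 1: every nonzero element of the ideal $J=(\omega_a:a\in V)$ has norm at least 3.**

Let $\Gamma$ be the group of ratios $P(B)/Q(B)$, where $P$ and $Q$ are nonzero polynomials in the edge weights with nonnegative integer coefficients. Algebraic independence gives $-1\notin\Gamma$. Each $\omega_a$ is supported in $\Gamma$, since $u_a$ is the sum over paths from $a$ to $\ell$ that avoid $k$. So $J$ contains the $\Gamma$-components of its elements.

Every $y\in J$ has $y(1)=0$, because $u_a+v_a-s_a=0$. An element of norm 1 cannot vanish at $r=1$. An element of norm 2 that does so is $\pm([x]+[-x])$, and this is not supported in one coset of $\Gamma$. Hence every nonzero component has norm at least 3.

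**Step 2: for $f\in F$, the numbers $u_f,v_f,s_f$ lie in three different cosets of $K_f^\times$.**

Take fork paths from $f$ to $k$ and to $\ell$, with second vertices $z$ and $z'$ respectively. The coefficients of $B_{fz}$ and $B_{fz'}$ in the forms $v_f$ and $u_f$ have determinant

$$T_{k\ell}\,(T_{zk}\,u_{z'}-T_{z'k}\,u_z).$$

Set the weights on the two paths to 1 and all other weights to 0. The bracket becomes 1, so it is a nonzero polynomial and is nonzero at the true weights. Also $T_{k\ell}\neq0$. Thus $u_f$ and $v_f$ are linearly independent forms, and their sum $s_f$ is proportional to neither. Now apply (F2).

**Step 3: conclusion.**

For $f\in F$, let $J_f=(\omega_a:a>f)\subseteq J$. By (F1), it contains the $K_f^\times$-components of its elements. Back substitution in (2) gives $c_a\in J_f$ for $a>f$, and $c_f-\omega_f\in J_f$.

Multiplying by $[1/t_e]$, we may assume $t_e=1$. By (2),

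$$\sum_{a\in F}[t_a]c_a=\omega_e+y,\qquad y=\sum_{a\in F,\ a>e}\big([t_a]-[T_{ea}]\big)c_a\in J_e.$$

Consider the three cosets of $K_e^\times$ from Step 2. In each of them, the component of $\omega_e+y$ has norm 1 if the component of $y$ vanishes. Otherwise it has norm at least 2, by Step 1. The total norm is at most 3, so $y$ vanishes on these three cosets and on all others. Hence $y=0$.

Suppose that $t_a\ne T_{ea}$ for some $a\in F$. Let $f$ be the least such index, and put $\lambda=[t_f]-[T_{ef}]$. Reducing $y=0$ modulo $J_f$ gives $\lambda\omega_f\in J_f$.

This element is nonzero. That is clear if one of $t_f,T_{ef}$ is zero. Otherwise, the unique negative terms of $[t_f]\omega_f$ and $[T_{ef}]\omega_f$ differ. By Step 2, each coset of $K_f^\times$ contains at most one term of each of these two products. So some component of $\lambda\omega_f$ has norm 1 or 2. It belongs to $J_f$, which contradicts Step 1. ∎

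### A.3 Finitely many exponents suffice

The elements $c_a$ can have exponentially many terms. We use their recursive structure to test identities with polynomially many exponents.

Extend $F$ to $F^+$ by three symbols $\mathsf u,\mathsf v,\mathsf s$. Define

$$\tau_{ba}=T_{ba}\ \ (a\in F),\qquad(\tau_{b\mathsf u},\tau_{b\mathsf v},\tau_{b\mathsf s})=(u_b,v_b,s_b),\qquad(c_{\mathsf u},c_{\mathsf v},c_{\mathsf s})=(-[1],-[1],[1]).$$

For $A\subseteq F^+$, put $C(b,A)=\sum_{a\in A}[\tau_{ba}]c_a$. Equation (2) says that

$$C(b,A)=-C(b,F^+\setminus A).\tag{4}$$

A *block* is an element of one of the following two forms, with $x\in\mathbb R^\times$:

- $\pm[x]$, which has height 0;
- $\pm[x]C(b,A)$ with $b\in\mathbf{AN}_k$, which has height $|\{b'\in\mathbf{AN}_k:b'\ge b\}|$.

If $b\notin\mathbf{AN}_k$, then $C(b,A)$ is $0$ or $\pm[s_b]$. Indeed, $T_{b\cdot}$ vanishes on $F$, and one of $u_b,v_b$ is zero.

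**Lemma 4.** *Let $y$ be a sum of at most $N$ blocks of height at most $h$, and let $Q=\binom{N|F^+|}{2}$. If $y(r)=0$ for at least $N+hQ$ even and at least $N+hQ$ odd positive integers $r$, then $y=0$.*

*Proof.* We use induction on $h$.

For $h=0$, write $y=\sum_{x>0}(\alpha_x[x]+\beta_x[-x])$, with at most $N$ values of $x$. A nontrivial real exponential sum with at most $N$ positive bases has at most $N-1$ real zeros. The even exponents give $\alpha_x+\beta_x=0$, and the odd ones give $\alpha_x-\beta_x=0$. So $y=0$.

Let $h\ge1$. If no block has height $h$, the induction hypothesis applies directly. Otherwise, let $b$ be the ancestor of $k$ corresponding to that height.

*Splitting the blocks.* Consider a block $\pm[x]C(b,A)$. By (4), we may assume $b\notin A$. Discard the indices with $\tau_{ba}=0$. By (F2), the remaining $\tau_{ba}$ are linear forms over $K_b$. Partition $A$ into classes of proportional forms.

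For a class $A'$, choose a child $z$ of $b$ whose coefficient in these forms is nonzero. There is then a single form $\phi$ with $\tau_{ba}=\phi\,\tau_{za}$ for all $a\in A'$. The class contributes $\pm[x\phi]C(z,A')$, which is zero or a block of smaller height. Different classes have nonproportional forms $\phi$.

Split all blocks of height $h$ in this way and leave the others as they are. By (F1), this writes $y$ as a sum of at most $N|F^+|$ pieces $[x_i]y_i$, with each $y_i$ supported in $K_b^\times$.

*Grouping the pieces.* In characteristic zero, a derivation extends along any field extension, and its values on algebraically independent elements can be prescribed freely (Lang, 2002, Chapter VIII, §5). Choose a derivation $\partial$ of the field $\mathbb R$ that vanishes on $K_b$ and gives distinct values $\partial\phi/\phi$ to nonproportional forms among the finitely many above. This is possible because each equality to be avoided is a nontrivial linear condition on the numbers $\partial B_{bz}$.

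Group the pieces by the value $\mu=\partial x_i/x_i$, and write $y=\sum_\mu y_\mu$. Pieces from the same original block fall into different groups. Each $y_\mu$ is therefore a sum of at most $N$ blocks of height at most $h-1$.

*Separating the groups.* For every positive integer $r$, we have $\partial(y_\mu(r))=r\mu\,y_\mu(r)$. Iterating gives

$$\partial^p(y_\mu(r))=P_{p,\mu}(r)\,y_\mu(r),$$

where $P_{p,\mu}$ is a polynomial of degree at most $p$ whose coefficient of $r^p$ is $\mu^p$.

Suppose there are $G$ groups. The determinant of $(P_{p,\mu}(r))_{0\le p<G,\,\mu}$ has degree $\binom G2\le Q$, with a nonzero Vandermonde determinant as its leading coefficient. If $y(r)=0$ and $r$ is not a root of this determinant, applying $\partial^0,\dots,\partial^{G-1}$ shows that every $y_\mu(r)$ is zero.

Each $y_\mu$ thus has at least $N+(h-1)Q$ zeros of each parity, and vanishes by induction. ∎

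**Proof of Theorem 1.** Fix a fit. Define $u',v',s',\omega',c'$ from $T'$ as we did from $T$. Since $T'_{k\ell}=T_{k\ell}$, equation (3) holds for the fit with the same $\Delta_r$. Hence

$$\sum_{a\in V}\big(c'_a(r)-c_a(r)\big)m_{a,r}=0\qquad(2\le r\le R).\tag{5}$$

*Most exponents have $c'(r)=c(r)$.* By Lemma 1, all true descendants of $k$ follow $k$ in $\pi'$. So the set $U$ of predecessors of $k$ in $\pi'$ has at most $n_k-1$ elements. Both $\omega'$ and $c'$ vanish outside $U$. Besides $T_{k\ell}$, the vector $c'$ depends on at most $\binom{|U|}2+2|U|\le n_k^2$ entries of $T'$. Let $K'$ be the field generated by these entries over $\mathbb Q(B)$.

The $d(R-1)$ numbers $m_{a,r}$ with $r\ge2$ are algebraically independent over $\mathbb Q(B)$, being an invertible linear image of the $\kappa_{a,r}$. Suppose that $c'(r)\ne c(r)$ for $\beta$ values of $r\in\{2,\dots,R\}$. For each such $r$, equation (5) expresses one $m_{a,r}$ over $K'$ through the others of the same order. Comparing transcendence degrees over $\mathbb Q(B)$ gives

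$$d(R-1)\le n_k^2+d(R-1)-\beta.$$

Thus $\beta\le n_k^2$.

*Passing to a formal identity.* For $b\in F$, put

$$y_b=\sum_{a\in F}[T'_{ba}]c_a-\omega'_b.$$

Whenever $c'(r)=c(r)$, equation (2) for the fit gives $y_b(r)=0$. Since $c_a=C(a,\{a\})$, the element $y_b$ is a sum of at most $n_k+2$ blocks of height at most $n_k-1$. Also $|F^+|\le n_k+2$. The number of its zeros of each parity is at least

$$\frac{R-2}{2}-n_k^2\ \ge\ (n_k+2)+(n_k-1)\frac{(n_k+2)^4}{2}.$$

Lemma 4 gives $y_b=0$.

*Identifying the rows.* We have $\|\omega'_b\|\le3$ and $T'_{bb}=1$. By Lemma 3, row $b$ of $T'_{F\times F}$ is a multiple of row $e(b)$ of $T_{F\times F}$, for some $e(b)\le b$. The matrix $T'_{F\times F}$ is invertible, since it is unitriangular in the ordering $\pi'$. So $e:F\to F$ is injective, and hence is the identity. The diagonal entries show that each multiple is 1. Thus $T'_{F\times F}=T_{F\times F}$.

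It follows that $\omega'_b=\omega_b$ for $b\in F$. The numbers $u_b,v_b,s_b$ are distinct and nonzero, by Step 2 of Lemma 3. Therefore $s'_b=s_b$ and $v'_b\in\{u_b,v_b\}$, which are the remaining identities.

Finally, if $a$ is an ancestor of $b$ within $F\cup\{k,\ell\}$, we have shown that $T'_{ab}\ne0$. This forces $\pi'(a)<\pi'(b)$. ∎

### A.4 Ordering guarantees

**Proof of Theorem 2.** We always have $g(i)\le g(j)$. A target other than $i$ in the first set defining $W_{ij}$ makes the inequality strict. If $i$ is a target, Lemma 1 gives $T'_{ij}=T_{ij}\ne0$. If the second set contains a target, Theorem 1 gives the same conclusion, as $n_k\le d-1$. In these two cases, any tie is broken correctly.

Summing the probabilities that $\mathcal I$ misses $W_{ij}$ proves the bound. ∎

**Proof of Corollary 1.** We have $F(d-1,d)=\{1,\dots,d-2\}$. If $d-1$ is targeted, Theorem 1 forces $\pi'$ to be the causal order, and then so is $\hat\pi$.

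For the design, start with all variables as candidates. Intervene on a uniformly chosen candidate and remove it. If it has descendants, keep only the candidates among them. Stop when a target has exactly one descendant, which identifies it as $d-1$.

A variable $i<d$ is targeted only if it is the first one chosen from $\{i,\dots,d-1\}$. This has probability $1/(d-i)$. Variable $d$ is targeted at most once. The expected total is at most $1+\sum_{t=1}^{d-1}1/t\le\ln d+2$. ∎

### A.5 Random graphs

In this subsection, write $p=p_e$, $\rho=p_{int}$ and $q=1-\rho$.

**Proof of Proposition 1.** Consider the event that $(i,i+1)$ is an edge, neither endpoint is targeted, and each $a<i$ has a child in $\{a+1,\dots,i\}$. Its probability is $pq^2\prod_{t=1}^{i-1}(1-(1-p)^t)$.

On this event, every earlier variable is an ancestor of both endpoints. Exchanging the labels of the endpoints therefore leaves the rule's input unchanged. The labels are uniformly random, so the edge is reversed with conditional probability $1/2$. Sum over $i$. ∎

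**Lemma 5.** *Let $Z$ be a set of $t$ positions strictly between positions $a<b$. The probability that no path from $a$ to $b$ has its interior in $Z$ is at most $p^{-1}e^{-pt/2}$.*

*Proof.* The case $p=1$ is trivial. Otherwise put $\sigma=1-p$ and scan $Z$ from right to left. Let $H$ count the vertices found so far that reach $b$ through $Z$, including $b$. At each step, $H$ increases by one with probability $1-\sigma^H$.

Put $x=\sigma^H\le\sigma$ and $\Phi=x/(1-x)$. One step multiplies $\Phi$ in conditional expectation by

$$x+\frac{\sigma(1-x)^2}{1-\sigma x}=1-p\,\frac{1-x}{1-\sigma x}\le1-\frac p2.$$

Initially $\Phi\le1/p$. After the scan, the probability that $a$ has no child among the counted vertices is $\mathbb E\sigma^H\le\mathbb E\Phi\le p^{-1}e^{-pt/2}$. ∎

**Proof of Theorem 3.** Let $\mathcal E$ be the event that every interval $Z$ of $L$ consecutive positions has two properties:

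- it contains a target;
- every vertex before $Z$ has a path to every vertex after $Z$ with interior in $Z$.

By Lemma 5 and a union bound,

$$\mathbb P(\mathcal E^c)\le de^{-\rho L}+d^3p^{-1}e^{-pL/2}\le2d^{-3}.$$

On $\mathcal E$, every position beyond $k+L$ is a descendant of $k$. Moreover,

$$a<k-2L,\quad \ell\in\mathbf{DE}_k\quad\Longrightarrow\quad a\in F(k,\ell).\tag{6}$$

To see this, route the two paths through the two consecutive intervals of length $L$ just before $k$.

**Part (a).** Work on $\mathcal E$ and fix a fit. We remove the variables $a=1,\dots,d-8L-1$ in turn. The induction hypothesis is that the restriction of the fit to $\{a,\dots,d\}$ fits the table of the true model induced on this set.

The induced model inherits algebraic independence. The proof of Theorem 1 used the condition on means only through the identities $T'_{k\cdot}=T_{k\cdot}$, and these survive restriction. So Theorem 1 applies to the induced model.

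Choose targets

$$k_1\in(a+2L,a+3L],\qquad k_2\in(a+6L,a+7L].$$

In the induced model, $n_{k_1},n_{k_2}\le8L+1$, so $R$ is large enough for both. Let $b>a$.

- If $b>k_1+L$, then $a\in F(k_1,b)$ by (6). Hence $T'_{ab}=T_{ab}\ne0$, and triangularity gives $T'_{ba}=0$.
- If $b\le k_1+L$, then $a,b<k_2-2L$. Also $d>k_2+L$. So $a,b\in F(k_2,d)$, which gives $T'_{ab}=T_{ab}$ and $T'_{ba}=T_{ba}=0$.

Thus row $a$ and column $a$ of the two restricted matrices agree. The observational equation for $a$ now gives $\kappa'_{a,r}=\kappa_{a,r}$. In every equation (1) for the later variables and targets, the summand indexed by $a$ is therefore the same in both models. Subtracting it completes the induction step.

Consequently, $T'$ and $T$ are both block upper triangular, with the same leading block on the removed variables. The columns of their inverses indexed by these variables agree. This proves (a).

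At most $8L+1$ variables remain. Theorem 1 therefore applies to every target and each of its descendants among them.

**Part (b).** For $i<j$, define two events.

- $A_{ij}$: the edge $(i,j)$ is present, neither endpoint is targeted, and $j$ has no targeted parent strictly between $i$ and $j$.
- $A'_{ij}$: there is no target $k>j$ with a descendant $\ell$ such that both $i$ and $j$ are forks of $(k,\ell)$ via paths whose other vertices all exceed $j$.

Suppose that $\mathcal E$ holds and UPSORT reverses the edge $(i,j)$. Then $g(i)=g(j)$ and $T'_{ij}=0$. By Lemma 1, $A_{ij}$ holds. By the proof of (a), $i$ was not removed. Theorem 1 for the remaining variables then shows that $A'_{ij}$ holds.

The event $A_{ij}$ depends on targets in $[i,j]$ and on edges into $j$. The event $A'_{ij}$ depends on targets after $j$ and on edges into positions after $j$. They are therefore independent. For each $j$,

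$$\sum_{i<j}\mathbb P(A_{ij})=\sum_{i<j}pq^2(1-\rho p)^{j-i-1}\le\frac{q^2}\rho.$$

This is the geometric sum of Chevalley et al. (2025a). The gain comes from $A'_{ij}$.

Take four consecutive intervals after $j$, each of length $t=\lfloor(d-j)/4\rfloor$. Let $k$ be the first target in the third interval, and let $\ell$ be its first child in the fourth. These choices fail with probability at most $q^t+(1-p)^t$.

Next, look for paths from $i$ and $j$ to $k$ through the first interval, and to $\ell$ through the second. The edges involved are independent of the choice of $k$ and $\ell$. If all four paths exist, then $A'_{ij}$ fails. Lemma 5 gives

$$\mathbb P(A'_{ij})\le q^t+\min\{1,5p^{-1}e^{-pt/2}\}.$$

Each value of $t$ arises from at most four values of $j$. Comparison with an integral gives

$$4\sum_{t\ge0}\Big(q^t+\min\{1,5p^{-1}e^{-pt/2}\}\Big)\le4\Big(\frac1\rho+1+\frac2p\ln\frac5p+\frac2p\Big)\le\frac4\rho+\frac8p\ln\frac{23}p.$$

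Multiplying by $q^2/\rho$ bounds the expected error on $\mathcal E$. The complement contributes at most $2d^{-3}\binom d2\le1/d$. ∎

### A.6 Consistency

**Proof of Proposition 2.** With probability tending to one, every empirical cumulant is within $n^{-1/3}$ of its true value. Work on this event, with $n$ large.

Step 1 then returns the true counts. The true parameters are feasible in Step 2, so the chosen parameters lie in the closed ball of radius $\|(T,\kappa)\|_2$. Their residuals in the population equations (1) are therefore $O(n^{-1/4})$.

For an ordering that admits no exact fit, the largest absolute residual has a positive minimum on this ball, by compactness. There are finitely many orderings. For large $n$, the chosen ordering therefore admits an exact fit. ∎

## B Pen and paper example

Take the complete DAG $1\to2\to3\to4$ and intervene on variable 3 only. Variables 1 and 2 do not respond, so the response pattern cannot order them. Both are forks of $(3,4)$, with

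$$u_2=B_{24},\quad v_2=B_{23}B_{34},\qquad u_1=B_{14}+B_{12}B_{24},\quad v_1=(B_{13}+B_{12}B_{23})B_{34}.$$

Recall that $\omega_a(r)=u_a^r+v_a^r-(u_a+v_a)^r$. Since $\kappa_{1,r}=m_{1,r}$ and $\kappa_{2,r}=m_{2,r}-B_{12}^r\,m_{1,r}$, the residual shift of variable 4 is

$$\Delta_r=\big(\omega_1(r)-B_{12}^r\,\omega_2(r)\big)\,m_{1,r}+\omega_2(r)\,m_{2,r}.$$

The coefficient of the later variable is a signed sum of three $r$-th powers. The coefficient of the earlier variable is a signed sum of six. A model that places 2 before 1 can supply at most three powers as the coefficient of $m_{1,r}$, so it cannot match the table once $R$ is large enough. The shifted marginal of variable 4 thus orients the edge $1\to2$ and determines its weight.
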